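# An Elementary Proof of the Cai–Xu–Xu Bound for the Column Subset Selection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Xu and Xu used interlacing polynomials to bound the spectral norm error of approximating a matrix by $k$ of its columns. We give a short, self-contained proof of their theorem for matrices of any shape and rank. A change of variables shifts the reciprocal of the squared error by the same constant for every set of columns. Selecting the column that this change of variables stretches most shows, by induction, that $k$ columns achieve squared error at most $\|\mathbf A\|_{\mathrm F}^2/(k+1)$. One more shift and a scalar calculation give the theorem, even with $k+1$ in place of $k$ in the bound. The proof uses no characteristic polynomials, determinants or derivatives, and it yields a deterministic polynomial-time algorithm.

## 1 Introduction

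### 1.1 The column subset selection problem

How well can a matrix be reconstructed from a few of its own columns? For $\mathbf A\in\mathbb R^{n\times d}$ and $S\subset[d]:=\{1,\dots,d\}$, let $\mathbf A_S$ consist of the columns indexed by $S$, and let $\mathbf A_S^\dagger$ be its Moore–Penrose pseudoinverse. Thus $\mathbf A_S\mathbf A_S^\dagger$ is the orthogonal projection onto the span of those columns.

**Problem 1.1** (Column subset selection in the spectral norm). Given $\mathbf A\in\mathbb R^{n\times d}$ and a positive integer $k<\operatorname{rank}(\mathbf A)$, make $\|\mathbf A-\mathbf A_S\mathbf A_S^\dagger\mathbf A\|_2$ as small as possible subject to $|S|=k$.

### 1.2 Our contributions

Our main contribution is an elementary proof of the following theorem.

**Theorem 1.1.** *Let $\mathbf A\in\mathbb R^{n\times d}$ have rank $t$, and let $\lambda_1\ge\dots\ge\lambda_t>0$ be the nonzero eigenvalues of $\mathbf A^{\mathrm T}\mathbf A$, with $\lambda_t<\lambda_1$. Put*

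$$
\alpha:=\frac{t}{\sum_{j=1}^t\lambda_j^{-1}},\qquad
\beta:=\frac{\lambda_t^{-1}-\alpha^{-1}}{\lambda_t^{-1}-\lambda_1^{-1}}\in(0,1),\qquad
\gamma(p):=\Big(\sqrt p-\sqrt{\tfrac{\beta}{1-\beta}(1-p)}\Big)^2 .
$$

*For every positive integer $k<t$ and every real $p$ with $\beta\le p\le (k+1)/t$, there is a set $S\subset[d]$ with $|S|=\operatorname{rank}(\mathbf A_S)=k$ and*

$$
\|\mathbf A-\mathbf A_S\mathbf A_S^\dagger\mathbf A\|_2^2\le
\frac{\|\mathbf A\|_2^2}{1+(\|\mathbf A\|_2^2/\alpha-1)\,\gamma(p)} .\tag{1}
$$

The case $p=k/t$ is exactly the main theorem of Cai, Xu and Xu [3, Theorem 1.1], which is Theorem A of the talk [10]. The function $\gamma$ increases from $0$ to $1$ on $[\beta,1]$, so $p=(k+1)/t$ gives a slightly better bound. For $k=t-1$ this bound equals $\alpha$, which is shown to be sharp in [3].

The proof is constructive.

**Theorem 1.2.** *In the setting of Theorem 1.1, suppose that $\beta<p<1$. Given the number $x$ specified by (6) and (8), Algorithm 1 finds a set $S$ as in Theorem 1.1 using $O(nd^2+kd^3)$ arithmetic operations.*

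Whenever $\beta t\le k<t$, the choice $p=(k+\frac12)/t$ is allowed here. The algorithm therefore attains the bound of [3] throughout its range.

### 1.3 Comparison with related works

#### 1.3.1 The proof by interlacing polynomials

The argument of [3, 10] has four parts.

1. Partial averages of the characteristic polynomials of the residual Gram matrices are shown to have common interlacings. The selection principle of Marcus, Spielman and Srivastava [6] then applies.
2. The full average is computed in terms of a $k$-th derivative and two reversals of coefficients.
3. The roots of that derivative are bounded by the barrier method.
4. A scalar parameter is optimized.

The last two parts come from a result of Ravichandran [8]. We keep only the fourth part, and carry it out in full. The first three are replaced by a substitution (Lemma 2.1) and an induction whose step is the Cauchy–Schwarz inequality for two vectors (Lemma 3.1).

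We neither use nor reprove the comparison with the largest root of the average polynomial [3, Theorem 1.3]. The second result of [10], on column partitions, concerns a separate problem and is not treated here.

#### 1.3.2 Restricted invertibility and the barrier method

Our induction is a form of the barrier method of Batson, Spielman and Srivastava [2]. That method was applied to restricted invertibility in [7, 8, 9], and to selecting submatrices with small pseudoinverse in [5].

The closest earlier argument we know is Ravichandran's [8, Propositions 3.1, 3.3 and 3.4]. He deletes one row and column of a Hermitian matrix at a time. He compares the barrier functions of the submatrices with that of the derivative of the characteristic polynomial, and moves the barrier by a concavity argument. When $\operatorname{rank}(\mathbf A)=d$, Problem 1.1 becomes a principal submatrix problem for $(\mathbf A^{\mathrm T}\mathbf A)^{-1}$ [3, Section 1.3.3], and his argument gives our inequality (5).

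The proof below needs no assumption on the rank. It also avoids both the comparison and the concavity argument, by using a different selection rule that looks only at column lengths. The scalar calculation in Section 3.2 is that of [8, Lemma 4.1 and Theorem 4.2]. The gain from $k$ to $k+1$ can also be extracted from the earlier barrier estimates, so what we offer as new is the proof.

Lemma 2.1 is related to the classical fact that shorting an operator commutes with parallel addition [1].

### 1.4 Technical overview

We deduce Theorem 1.1 from a statement that involves no eigenvalues.

**Theorem 1.3.** *Let $\mathbf A\in\mathbb R^{n\times d}$, and let $k$ be an integer with $0\le k<\operatorname{rank}(\mathbf A)$. There is a set $S\subset[d]$ with $|S|=\operatorname{rank}(\mathbf A_S)=k$ and*

$$
\|\mathbf A-\mathbf A_S\mathbf A_S^\dagger\mathbf A\|_2^2\le\frac{\|\mathbf A\|_{\mathrm F}^2}{k+1}.
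$$

Equality holds for the identity matrix of size $k+1$.

Replacing $\mathbf A$ by $(\mathbf I-x\mathbf A\mathbf A^{\mathrm T})^{-1/2}\mathbf A$ lowers the reciprocal of the squared error by exactly $x$, whatever $S$ is. Suppose that $\|\mathbf A\|_{\mathrm F}\le1$, and make this replacement with $x=1$. The Frobenius norm grows, but projecting away the most stretched column brings it back to at most $1$. Each selected column thus adds $1$ to the lower bound for the reciprocal, which gives Theorem 1.3. Theorem 1.1 follows by making one replacement, with a suitable $x$, before the selection starts.

### 1.5 Organization

Section 2 sets up the change of variables. Section 3 proves Theorems 1.3, 1.1 and 1.2, in that order. None of the cited results is used in the proofs.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The columns of $\mathbf A$ and $\mathbf B$ are $\mathbf a_i$ and $\mathbf b_i$. For $|S|<\operatorname{rank}(\mathbf A)$ the residual is nonzero, and we define

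$$
\rho_S(\mathbf A):=\|\mathbf A-\mathbf A_S\mathbf A_S^\dagger\mathbf A\|_2^{-2},
$$

with $\rho_\emptyset(\mathbf A)=\|\mathbf A\|_2^{-2}$.

### 2.2 Reformulating the error

By transposition, the norm of the residual is the maximum of $\|\mathbf A^{\mathrm T}\mathbf v\|/\|\mathbf v\|$ over nonzero vectors $\mathbf v$ orthogonal to the selected columns. Hence

$$
\rho_S(\mathbf A)=\min\big\{\|\mathbf v\|^2:\ \|\mathbf A^{\mathrm T}\mathbf v\|=1,\ (\mathbf A^{\mathrm T}\mathbf v)_i=0\text{ for all }i\in S\big\}.\tag{2}
$$

**Lemma 2.1.** *Let $x<\|\mathbf A\|_2^{-2}$ be a real number, possibly negative. Put $\mathbf W:=(\mathbf I-x\mathbf A\mathbf A^{\mathrm T})^{-1/2}$ and $\mathbf B:=\mathbf W\mathbf A$. For every $S$ with $|S|<\operatorname{rank}(\mathbf A)$,*

$$
\rho_S(\mathbf A)=x+\rho_S(\mathbf B).
$$

*Proof.* The matrix $\mathbf W$ is symmetric and positive definite. Substitute $\mathbf v=\mathbf W\mathbf w$ in (2). Since $\mathbf A^{\mathrm T}\mathbf v=\mathbf B^{\mathrm T}\mathbf w$, the vector $\mathbf v$ satisfies the constraints for $\mathbf A$ exactly when $\mathbf w$ satisfies those for $\mathbf B$. In that case $\|\mathbf w\|^2=\mathbf v^{\mathrm T}(\mathbf I-x\mathbf A\mathbf A^{\mathrm T})\mathbf v=\|\mathbf v\|^2-x$. ∎

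## 3 Proofs of the main results

### 3.1 Proof of Theorem 1.3

If $\operatorname{rank}(\mathbf A)\ge2$, then $\|\mathbf A\|_2<\|\mathbf A\|_{\mathrm F}$. So the matrix $\mathbf W$ in the next lemma is well defined.

**Lemma 3.1.** *Let $\operatorname{rank}(\mathbf A)\ge2$ and $\|\mathbf A\|_{\mathrm F}\le1$. Put $\mathbf W:=(\mathbf I-\mathbf A\mathbf A^{\mathrm T})^{-1/2}$ and $\mathbf B:=\mathbf W\mathbf A$. Let $i$ maximize $\|\mathbf b_i\|/\|\mathbf a_i\|$ among the nonzero columns, and put $\mathbf u:=\mathbf b_i/\|\mathbf b_i\|$. Then $\mathbf C:=(\mathbf I-\mathbf u\mathbf u^{\mathrm T})\mathbf B$ satisfies $\|\mathbf C\|_{\mathrm F}\le1$.*

*Proof.* The choice of $i$ and the Cauchy–Schwarz inequality give

$$
\|\mathbf B\|_{\mathrm F}\le\frac{\|\mathbf b_i\|}{\|\mathbf a_i\|}\,\|\mathbf A\|_{\mathrm F}
\le\frac{\|\mathbf b_i\|}{\|\mathbf a_i\|}
=\frac{\langle\mathbf W\mathbf u,\mathbf a_i\rangle}{\|\mathbf a_i\|}
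\le\|\mathbf W\mathbf u\|.\tag{3}
$$

The identity $\mathbf W(\mathbf I-\mathbf A\mathbf A^{\mathrm T})\mathbf W=\mathbf I$ says that $\mathbf W^2-\mathbf B\mathbf B^{\mathrm T}=\mathbf I$. By Pythagoras' theorem and (3),

$$
\|\mathbf C\|_{\mathrm F}^2=\|\mathbf B\|_{\mathrm F}^2-\|\mathbf B^{\mathrm T}\mathbf u\|^2
\le\|\mathbf W\mathbf u\|^2-\|\mathbf B^{\mathrm T}\mathbf u\|^2=1.\qquad∎
$$

*Proof of Theorem 1.3.* By scaling, it suffices to assume $\|\mathbf A\|_{\mathrm F}\le1$ and to find $k$ independent columns with $\rho_S(\mathbf A)\ge k+1$. We use induction on $k$. For $k=0$, this follows from $\|\mathbf A\|_2\le\|\mathbf A\|_{\mathrm F}$.

Let $k\ge1$, so that $\operatorname{rank}(\mathbf A)\ge2$. Take $\mathbf B$, $i$, $\mathbf u$ and $\mathbf C$ from Lemma 3.1. Then $\|\mathbf C\|_{\mathrm F}\le1$ and $\operatorname{rank}(\mathbf C)=\operatorname{rank}(\mathbf A)-1>k-1$. By induction there is a set $T$ with $|T|=\operatorname{rank}(\mathbf C_T)=k-1$ and $\rho_T(\mathbf C)\ge k$.

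Put $S:=T\cup\{i\}$. The column space of $\mathbf B_S$ is the orthogonal sum of $\mathbb R\mathbf u$ and the column space of $\mathbf C_T$. Hence $\operatorname{rank}(\mathbf A_S)=\operatorname{rank}(\mathbf B_S)=k=|S|$, and

$$
\mathbf B-\mathbf B_S\mathbf B_S^\dagger\mathbf B=\mathbf C-\mathbf C_T\mathbf C_T^\dagger\mathbf C .
$$

Lemma 2.1 with $x=1$ now gives

$$
\rho_S(\mathbf A)=1+\rho_S(\mathbf B)=1+\rho_T(\mathbf C)\ge k+1.\tag{4}
$$

This completes the induction. ∎

### 3.2 Proof of Theorem 1.1

Let $x<\lambda_1^{-1}$. The matrix $\mathbf B=\mathbf W\mathbf A$ of Lemma 2.1 has

$$
\|\mathbf B\|_{\mathrm F}^2=\sum_{j=1}^t\frac1{\lambda_j^{-1}-x}=:\Phi(x).
$$

Apply Theorem 1.3 to $\mathbf B$, and then Lemma 2.1. Since $\mathbf W$ is invertible, we obtain a set $S$ with $|S|=\operatorname{rank}(\mathbf A_S)=k$ and

$$
\rho_S(\mathbf A)\ge x+\frac{k+1}{\Phi(x)}.\tag{5}
$$

It remains to choose $x$. Assume first that $\beta<p<1$. Put $\Delta:=\lambda_t^{-1}-\lambda_1^{-1}$ and write

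$$
x=\lambda_1^{-1}-\Delta\,(z-\beta),\qquad z>\beta.\tag{6}
$$

The numbers $\lambda_j^{-1}$ lie in $[\lambda_1^{-1},\lambda_t^{-1}]$ and have mean $\alpha^{-1}=\beta\lambda_1^{-1}+(1-\beta)\lambda_t^{-1}$. On this interval the convex function $y\mapsto1/(y-x)$ lies below its chord, so

$$
\frac{\Phi(x)}t\le\frac{\beta}{\lambda_1^{-1}-x}+\frac{1-\beta}{\lambda_t^{-1}-x}
=\frac{z}{\Delta\,(z-\beta)(z+1-\beta)}.
$$

Insert this in (5) and use $k+1\ge pt$:

$$
\begin{aligned}
\frac{\rho_S(\mathbf A)-\lambda_1^{-1}}{\Delta}
&\ge\beta-z+\frac{p\,(z-\beta)(z+1-\beta)}z\\
&=p(1-\beta)+\beta(1-p)-(1-p)z-\frac{p\beta(1-\beta)}z .
\end{aligned}\tag{7}
$$

Take

$$
z:=\sqrt{\frac{p\beta(1-\beta)}{1-p}},\tag{8}
$$

which exceeds $\beta$ because $p>\beta$. The last line of (7) becomes

$$
\Big(\sqrt{p(1-\beta)}-\sqrt{\beta(1-p)}\Big)^2=(1-\beta)\,\gamma(p).
$$

Since $(1-\beta)\Delta=\alpha^{-1}-\lambda_1^{-1}$, we conclude that

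$$
\rho_S(\mathbf A)\ge\lambda_1^{-1}+(\alpha^{-1}-\lambda_1^{-1})\,\gamma(p).
$$

This is (1), because $\lambda_1=\|\mathbf A\|_2^2$.

If $p=\beta$, then $\gamma(p)=0$, and any $k$ independent columns satisfy (1). The case $p=1$ follows by letting $p\uparrow1$, since $\gamma$ is continuous and there are only finitely many sets $S$. ∎

**Remark 3.1** (Power-law decay). Inequality (5) also gives a direct route to the sharpness under power-law decay discussed in [3]. For $\mu>0$, let $d_{\rm eff}(\mu):=\sum_j\lambda_j/(\lambda_j+\mu)$. Then $\Phi(-1/\mu)=\mu\,d_{\rm eff}(\mu)$, so (5) gives squared error at most $\mu$ whenever $k+1\ge2d_{\rm eff}(\mu)$. For a randomized counterpart with an additional logarithmic factor, see [4, Theorem 1.4].

Suppose that $\lambda_j\le cj^{-s}$ with $s>1$. Then

$$
d_{\rm eff}(\mu)\le\int_0^\infty\frac{dy}{1+\mu y^s/c}\le\frac{s}{s-1}\Big(\frac c\mu\Big)^{1/s}.
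$$

So for every $k<t$, some $k$ columns achieve squared error at most $c\,\big(\frac{2s}{s-1}\big)^s(k+1)^{-s}$. If also $\lambda_j\ge c'j^{-s}$ for all $j\le t$, this is within a factor depending only on $s$ and $c/c'$ of the lower bound $\lambda_{k+1}$.

### 3.3 A deterministic algorithm and proof of Theorem 1.2

Written in terms of Gram matrices, the induction needs no matrix square roots.

**Algorithm 1.** *Input:* $\mathbf A$, an integer $1\le k<\operatorname{rank}(\mathbf A)$, and $x<\lambda_1^{-1}$.

1. Set $S\leftarrow\emptyset$ and $\mathbf G\leftarrow\mathbf A^{\mathrm T}\mathbf A(\mathbf I-x\mathbf A^{\mathrm T}\mathbf A)^{-1}$. Divide $\mathbf G$ by its trace.
2. Repeat $k$ times:
   - Set $\mathbf H\leftarrow\mathbf G(\mathbf I-\mathbf G)^{-1}$.
   - Choose $i$ maximizing $H_{ii}/G_{ii}$ among the indices with $G_{ii}>0$, and add it to $S$.
   - Set $\mathbf G\leftarrow\mathbf H-\mathbf h_i\mathbf h_i^{\mathrm T}/H_{ii}$, where $\mathbf h_i$ is the $i$-th column of $\mathbf H$.
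3. Return $S$.

*Proof of Theorem 1.2.* For any matrix $\mathbf M$ with $y\|\mathbf M\|_2^2<1$, the Gram matrix of the columns of $(\mathbf I-y\mathbf M\mathbf M^{\mathrm T})^{-1/2}\mathbf M$ is $\mathbf M^{\mathrm T}\mathbf M(\mathbf I-y\mathbf M^{\mathrm T}\mathbf M)^{-1}$. Thus Step 1 computes the Gram matrix of $\mathbf B/\|\mathbf B\|_{\mathrm F}$, with $\mathbf B$ as in Section 3.2.

Now use the notation of Lemma 3.1. If a pass through Step 2 starts with $\mathbf G=\mathbf A^{\mathrm T}\mathbf A$, then $\mathbf H=\mathbf B^{\mathrm T}\mathbf B$ and $H_{ii}/G_{ii}=\|\mathbf b_i\|^2/\|\mathbf a_i\|^2$. The pass ends with $\mathbf G=\mathbf C^{\mathrm T}\mathbf C$. So the algorithm selects the same columns as the induction leading to (4), and its output satisfies (5). With $x$ given by (6) and (8), it satisfies (1).

Step 1 costs $O(nd^2+d^3)$ operations, and each pass through Step 2 costs $O(d^3)$. ∎

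## References

Numbered statements in [3] and [8] refer to the arXiv versions.

[1] W. N. Anderson, Jr. and G. E. Trapp, Shorted operators II, *SIAM J. Appl. Math.* 28 (1975), 60–71.

[2] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012), 1704–1721.

[3] J.-F. Cai, Zhiqiang Xu and Zili Xu, Interlacing polynomial method for the column subset selection problem, *Int. Math. Res. Not.* (2024); arXiv:2303.07984.

[4] E. N. W. Epperly, A new analysis of the randomly pivoted Cholesky algorithm, arXiv:2608.20633 (2026).

[5] I. Kozyrev and A. Osinsky, Subset selection for matrices in spectral norm, arXiv:2507.20435 (2025).

[6] A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, *Ann. of Math.* 182 (2015), 327–350.

[7] A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families III: Sharper restricted invertibility estimates, *Israel J. Math.* 247 (2022), 519–546.

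[8] M. Ravichandran, Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem, *Int. Math. Res. Not.* (2020); arXiv:1609.04187.

[9] D. A. Spielman and N. Srivastava, An elementary proof of the restricted invertibility theorem, *Israel J. Math.* 190 (2012), 83–91.

[10] Zili Xu, Asymptotically sharp bound for the column subset selection problem (joint work with J.-F. Cai and Zhiqiang Xu), talk at the 6th Young Scholar Symposium, East Asia Section of the Inverse Problems International Association, May 2023.
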